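# SIMULTANEOUS EXTRAGRADIENT METHODS WITH A LOOK-AHEAD STEP SIZE FOR SPLIT EQUALITY PROBLEMS: SHARP CONVERGENCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive step size of split equality algorithms is normally bounded by a quotient computed at the current iterate. In the simultaneous extragradient method of Kazmi, Furkan and Ali, as printed, the quotient is computed at a later point, which depends on the step itself. We study when this look-ahead rule guarantees weak convergence. The problems are solvable, the operators are monotone and Lipschitz, and the countably many multi-valued demicontractive mappings are demiclosed and satisfy an endpoint condition. If the monotone operators vanish, the rule always guarantees convergence. For general operators and arbitrary step sequences, it certifies nothing beyond the classical operator norm bound. For step sequences of bounded variation it certifies more, and we find the exact parameter region, both with and without constraints. Finally, a rearranged method with bounded steps may use the larger of the current and look-ahead quotients, multiplied by an explicit factor that cannot be increased in general.

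**Keywords:** split equality variational inequality problem; multi-valued demicontractive mapping; extragradient method; self-adaptive step size.

**2010 AMS Subject Classification:** 47H05, 47H09, 47J25, 49J40.

## 1. Introduction

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_3$, $B:H_2\to H_3$ are bounded linear operators. We put
$$H=H_1\times H_2,\qquad K=C\times Q,\qquad G(x,y)=Ax-By .$$

The split equality problem asks for $z\in K$ with $Gz=0$. For $B=I$ it is the split feasibility problem of Censor and Elfving [3]. Moudafi and Al-Shemas [8] treated its fixed point version by a simultaneous method built on the step $z\mapsto z-\gamma G^*Gz$. This step is nonexpansive when $\gamma\|G\|^2\le2$.

To avoid computing operator norms, López et al. [7] introduced a step size of Polyak type [10], and Zhao [13] developed such a rule for split equality problems. It requires $\gamma_n<\mu(z_n)$, with a margin, where $z_n$ is the current iterate and
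$$\mu(v)=\frac{2\|Gv\|^2}{\|G^*Gv\|^2}\qquad(\mu(v)=\infty\text{ if }Gv=0).\tag{1}$$
Other adaptive rules do involve a trial point, but they use it to estimate a local Lipschitz constant; see [1, 11] and the recent paper [12].

Chidume et al. [4] considered countable families $\{T_i\}$ and $\{S_i\}$ of multi-valued demicontractive mappings on $H_1$ and $H_2$. In 2019, Kazmi, Furkan and Ali [5] added monotone mappings $f:C\to H_1$ and $g:Q\to H_2$. With $F(x,y)=(fx,gy)$ and $\mathcal T_i(x,y)=T_ix\times S_iy$, their problem is to find $z^*\in K$ such that
$$\langle Fz^*,w-z^*\rangle\ge0\quad(w\in K),\qquad Gz^*=0,\qquad z^*\in\mathcal T_iz^*\quad(i\ge1).\tag{2}$$
We denote its solution set by $\Gamma$.

Their method consists of a projected step along $-G^*Gz_n$, an extragradient step [6], and a Mann step. Their rule [5, (16)] evaluates (1) at the extragradient predictor, a point which is known only after $\gamma_n$ has been chosen. Their proof uses the quotient at $z_n$, so the printed form may be unintended. It raises a question which does not seem to have been studied:

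*Can a step size be certified by the quotient (1) at a point that the step itself produces?*

We answer this under the standing assumptions of Section 2. Let $\sigma\in(0,1)$ bound the product of the extragradient step and the Lipschitz constant of $F$, and let $\tau$ bound $\gamma_n\|G\|^2$. Put $\eta=(1-\alpha_0)/(\alpha_0-k)$, where $\alpha_0$ is the Mann parameter and $k$ is the demicontractive constant.

- If $f=g=0$, the look-ahead rule always gives weak convergence, even with unbounded steps.
- For general $f,g$ and arbitrary step sequences, weak convergence is guaranteed if and only if $\tau\le2$.
- For step sequences of bounded variation, such as nonincreasing ones, it is guaranteed if and only if
$$\tau\le2\qquad\text{or}\qquad\sigma^2+2\sigma\tau+\eta\tau^2\le1 .$$
For problems with $K=H$, the second inequality becomes $\sigma\big(\tau+\sqrt{1+\eta\tau^2}\big)\le1$.

We then rearrange the method so that look-ahead is valid for all monotone Lipschitz $f,g$ and all bounded step sequences. Up to the factor $1-\sigma^2$, the new rule accepts any step accepted by the usual quotient, by the look-ahead quotient, or by a local Lipschitz test. Section 5 gives a planar two-cycle of the printed method, and a problem on which look-ahead saves arbitrarily many iterations over the usual rule.

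## 2. Preliminaries

Let $CB(H_1)$ be the family of nonempty closed bounded subsets of $H_1$, with Hausdorff metric $D$.

**Definition 2.1.** A mapping $T:H_1\to CB(H_1)$ is called

(i) *$k$-demicontractive* if $\operatorname{Fix}(T)\ne\emptyset$ and $D(Tx,Tx^*)^2\le\|x-x^*\|^2+k\,d(x,Tx)^2$ for all $x\in H_1$ and $x^*\in\operatorname{Fix}(T)$;

(ii) *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$ imply $x\in Tx$;

(iii) *hemicompact* if every bounded sequence with $d(x_n,Tx_n)\to0$ has a strongly convergent subsequence.

**Standing assumptions.** The mappings $f,g$ are monotone and $L$-Lipschitz. All $T_i,S_i$ are $k$-demicontractive, with $k\in(0,1)$, and demiclosed at zero. The set $\Gamma$ is nonempty, and $\mathcal T_iz^*=\{z^*\}$ for all $z^*\in\Gamma$ and all $i$. The weights $\alpha_i>0$ satisfy $\sum_{i\ge0}\alpha_i=1$ and $\alpha_0>k$. As above, $\eta=(1-\alpha_0)/(\alpha_0-k)$.

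For $\gamma>0$ define
$$W_\gamma=I-\gamma G^*G,\qquad E_\gamma(v)=\|W_\gamma v\|^2-\|v\|^2=\gamma^2\|G^*Gv\|^2-2\gamma\|Gv\|^2 .$$
If $Gz^*=0$, then $\|W_\gamma v-z^*\|^2=\|v-z^*\|^2+E_\gamma(v)$. The symmetry in the next lemma is the reason why look-ahead can work.

**Lemma 2.1.** (i) *For all $z,u\in H$,*
$$E_\gamma(z)-\|W_\gamma z-u\|^2=-\|z-u\|^2-2\gamma\langle Gz,Gu\rangle=E_\gamma(u)-\|W_\gamma u-z\|^2 .$$

(ii) *If $0<\varepsilon\le\gamma\le\mu(v)-\varepsilon$, then $E_\gamma(v)\le-\varepsilon\|Gv\|^2$.*

**Proof.** Since $W_\gamma$ is self-adjoint, all three expressions in (i) equal $2\langle W_\gamma z,u\rangle-\|z\|^2-\|u\|^2$. For (ii) we may assume $Gv\ne0$. Then
$$-E_\gamma(v)=2\gamma\Big(1-\frac{\gamma}{\mu(v)}\Big)\|Gv\|^2\ge\frac{2\gamma\varepsilon}{\gamma+\varepsilon}\|Gv\|^2\ge\varepsilon\|Gv\|^2 .\qquad\square$$

The next three lemmas are standard (compare [5, 6]). We prove them in the form needed here.

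**Lemma 2.2.** *Let $z^*\in\Gamma$, $q\in H$, $v\in K$, $\lambda>0$ and $\lambda L\le\sigma$. Put $u=P_K(q-\lambda Fv)$ and $c=P_K(q-\lambda Fu)$. Then $\|c-u\|\le\sigma\|v-u\|$ and*
$$\|c-z^*\|^2\le\|q-z^*\|^2-\|q-u\|^2+\sigma^2\|v-u\|^2 .$$

**Proof.** The first bound holds because $P_K$ is nonexpansive. The projection inequality for $c$ and the inequality $\langle Fu,u-z^*\rangle\ge0$ give
$$\begin{aligned}\|c-z^*\|^2&\le\|q-z^*\|^2-\|q-c\|^2+2\lambda\langle Fu,u-c\rangle\\&=\|q-z^*\|^2-\|q-u\|^2-\|c-u\|^2+2\langle q-\lambda Fu-u,c-u\rangle .\end{aligned}$$
Since $\langle q-\lambda Fv-u,c-u\rangle\le0$, the last term is at most
$$2\sigma\|v-u\|\|c-u\|\le\sigma^2\|v-u\|^2+\|c-u\|^2 .\qquad\square$$

Both of our algorithms end with the Mann step
$$z_{n+1}=\alpha_0c_n+\sum_{i\ge1}\alpha_iw_{i,n},\qquad w_{i,n}\in\mathcal T_ic_n .\tag{3}$$
We write $m_n=\big(\sum_{i\ge1}\alpha_i\|w_{i,n}-c_n\|^2\big)^{1/2}$.

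**Lemma 2.3.** *These series converge, and for $z^*\in\Gamma$,*
$$\|z_{n+1}-z^*\|^2\le\|c_n-z^*\|^2-(\alpha_0-k)m_n^2,\qquad \eta^{-1}\|z_{n+1}-c_n\|^2\le(\alpha_0-k)m_n^2 .$$

**Proof.** Demicontractivity and $\mathcal T_iz^*=\{z^*\}$ give
$$2\langle w_{i,n}-c_n,c_n-z^*\rangle\le-(1-k)\|w_{i,n}-c_n\|^2 .$$
In particular, $\{w_{i,n}\}_i$ is bounded. By the Cauchy–Schwarz inequality, $\|z_{n+1}-c_n\|^2\le(1-\alpha_0)m_n^2$, which is the second claim. Expanding $\|(z_{n+1}-c_n)+(c_n-z^*)\|^2$ gives the first. $\square$

**Lemma 2.4.** *Let (3) hold, let $u_n\in K$, and let $\inf\lambda_n>0$. Suppose that $\lim\|z_n-z^*\|$ exists for each $z^*\in\Gamma$, and that*
$$Gu_n\to0,\qquad c_n-u_n\to0,\qquad m_n\to0,\qquad u_n-P_K(u_n-\lambda_nFu_n)\to0 .$$
*Then $\{z_n\}$ converges weakly to a point of $\Gamma$. The convergence is strong if $T_1$ and $S_1$ are hemicompact.*

**Proof.** The sequences $\{z_{n+1}\}$, $\{c_n\}$, $\{u_n\}$ are bounded and differ by null sequences. Let $\bar z$ be a weak cluster point. Then $\bar z\in K$ and $G\bar z=0$, and demiclosedness gives $\bar z\in\mathcal T_i\bar z$ for all $i$.

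For $w\in K$, the projection inequality for $P_K(u_n-\lambda_nFu_n)$ yields $\liminf\langle Fu_n,w-u_n\rangle\ge0$. By monotonicity, $\langle Fw,w-\bar z\rangle\ge0$. Replace $w$ by $\bar z+t(w-\bar z)$, divide by $t$, and let $t\downarrow0$. This shows that $\bar z\in\Gamma$.

Thus all weak cluster points lie in $\Gamma$, and the distance to each point of $\Gamma$ converges. By Opial's lemma [9], $z_n\rightharpoonup\bar z$. If $T_1,S_1$ are hemicompact, a subsequence converges strongly, so $\lim\|z_n-\bar z\|=0$. $\square$

The last lemma supplies the demicontractive mappings in our counterexamples.

**Lemma 2.5.** *Let $c^1,\dots,c^N\in\mathbb R^d\setminus\{0\}$ lie on distinct rays from the origin, and let $x^1,\dots,x^N$ satisfy*
$$\|x^j\|^2+\eta^{-1}\|x^j-c^j\|^2<\|c^j\|^2 .\tag{4}$$
*Then there is a continuous, positively homogeneous, $k$-demicontractive mapping $T:\mathbb R^d\to\mathbb R^d$ with $\operatorname{Fix}(T)=\{0\}$ such that $M=\alpha_0I+(1-\alpha_0)T$ sends each $c^j$ to $x^j$.*

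**Proof.** After scaling each pair, we may assume $\|c^j\|=1$. For a unit vector $c$, the set
$$\mathcal B(c)=\{x:\|x\|^2+\eta^{-1}\|x-c\|^2<1\}$$
is convex and contains $c/(1+\eta)$. It contains $x^j$ for all $c$ in a neighbourhood of $c^j$. Choose continuous functions $\varphi_j$ from the unit sphere to $[0,1]$, with disjoint supports inside these neighbourhoods and with $\varphi_j(c^j)=1$. Put
$$Mc=\sum_j\varphi_j(c)x^j+\Big(1-\sum_j\varphi_j(c)\Big)\frac{c}{1+\eta}\in\mathcal B(c).$$
Extend $M$ by positive homogeneity, and let $T=(M-\alpha_0I)/(1-\alpha_0)$. For $c\ne0$,
$$(1-\alpha_0)\big(\|Tc\|^2-\|c\|^2-k\|Tc-c\|^2\big)=\|Mc\|^2+\eta^{-1}\|Mc-c\|^2-\|c\|^2<0 .$$
Hence $\operatorname{Fix}(T)=\{0\}$ and $T$ is $k$-demicontractive. $\square$

## 3. Simultaneous Extragradient Iterative Algorithms

The first algorithm is that of [5], written in the product space. Each of $z_n,p_n,u_n,c_n$ is a pair.

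**Algorithm 3.1.** Let $z_1\in H$, $\sigma\in(0,1)$, $\inf\lambda_n>0$ and $\lambda_nL\le\sigma$. Compute
$$p_n=P_K(z_n-\gamma_nG^*Gz_n),\qquad u_n=P_K(p_n-\lambda_nFp_n),\qquad c_n=P_K(p_n-\lambda_nFu_n),$$
and obtain $z_{n+1}$ from (3). For some $\varepsilon>0$ and every $n$, the steps satisfy
$$\varepsilon\le\gamma_n\le\mu(u_n)-\varepsilon .\tag{5}$$

**Remark 3.1.** There are two small differences from [5]. We bound $\lambda_n$ through the larger of the Lipschitz constants of $f$ and $g$, as the estimates there require. We also impose (5) when $Gz_n=0$, in which case $\gamma_n$ does not affect the iterate.

**Remark 3.2.** The rule (5) is implicit, but it can always be met, because $\mu\ge2/\|G\|^2$. If $3\varepsilon\|G\|^2\le2$, repeated halving of any trial value $\gamma\ge\varepsilon$ ends at an admissible step. Starting each search from the preceding step gives a nonincreasing sequence.

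In the second algorithm, the coupling step is moved inside the two extragradient projections. This arrangement is in the spirit of the forward-backward-half forward method of Briceño-Arias and Davis [2].

**Algorithm 3.2.** Let $z_1\in H$, $\sigma\in[0,1)$, $\inf\lambda_n>0$ and $\lambda_nL\le\sigma$. Compute
$$u_n=P_K\big(z_n-\gamma_nG^*Gz_n-\lambda_nF(P_Kz_n)\big),\qquad c_n=P_K\big(z_n-\gamma_nG^*Gz_n-\lambda_nFu_n\big),$$
and obtain $z_{n+1}$ from (3). The sequence $\{\gamma_n\}$ is bounded and, for some $\varepsilon>0$,
$$\varepsilon\le\gamma_n\le(1-\sigma^2)\max\{\mu(z_n),\mu(u_n),\ell_n\}-\varepsilon,\qquad \ell_n=\frac{2\|z_n-u_n\|^2}{\|G(z_n-u_n)\|^2}.\tag{6}$$
Here $\ell_n=\infty$ if its denominator vanishes.

The quotient $\ell_n$ is a local Lipschitz test of the kind used in [1]. The bound on $\{\gamma_n\}$ is arbitrary and unrelated to $\|G\|$. Trying another value of $\gamma_n$ costs no further evaluation of $F$.

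## 4. Main results

We first give sufficient conditions for Algorithm 3.1, and then show that they are sharp.

**Theorem 4.1.** *Under the standing assumptions, let $\{z_n\}$ be generated by Algorithm 3.1. Suppose that one of the following holds:*

(a) *$f=0$ and $g=0$;*

(b) *$\gamma_n\|G\|^2\le2$ for all $n$;*

(c) *$\sum|\gamma_{n+1}-\gamma_n|<\infty$, $\gamma_n\|G\|^2\le\tau$ for all $n$, and*
$$\sigma^2+2\sigma\tau+\eta\tau^2\le1;\tag{7}$$

(d) *$K=H$, $\sum|\gamma_{n+1}-\gamma_n|<\infty$, $\gamma_n\|G\|^2\le\tau$ for all $n$, and*
$$\sigma\big(\tau+\sqrt{1+\eta\tau^2}\big)\le1 .\tag{8}$$

*Then $\{z_n\}$ converges weakly to a point of $\Gamma$. The convergence is strong if $T_1$ and $S_1$ are hemicompact.*

**Proof.** Fix $z^*\in\Gamma$, and write $W_n=W_{\gamma_n}$, $E_n=E_{\gamma_n}$ and $q_n=W_nz_n$. Combine the projection inequality for $p_n$, Lemma 2.2 with $q=v=p_n$, and Lemma 2.3. This gives
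$$\|z_{n+1}-z^*\|^2\le\|z_n-z^*\|^2+E_n(z_n)-R_n,\tag{9}$$
where
$$R_n=\|q_n-p_n\|^2+(1-\sigma^2)\|p_n-u_n\|^2+(\alpha_0-k)m_n^2 .$$
Both $\|c_n-u_n\|$ and $\|u_n-P_K(u_n-\lambda_nFu_n)\|$ are at most $2\|p_n-u_n\|$. By Lemma 2.4, it suffices to show that $\|z_n-z^*\|$ converges and that $Gu_n$, $p_n-u_n$ and $m_n$ tend to zero. Lemma 2.1 and (5) give
$$E_n(z_n)-\|q_n-u_n\|^2\le E_n(u_n)\le-\varepsilon\|Gu_n\|^2 .\tag{10}$$

In case (a) we have $p_n=u_n$, so (9) and (10) yield
$$\|z_{n+1}-z^*\|^2\le\|z_n-z^*\|^2-\varepsilon\|Gu_n\|^2-(\alpha_0-k)m_n^2 .$$
All the required limits follow.

In case (b) we have $E_n\le0$. By (9), $\|z_n-z^*\|$ converges, $E_n(z_n)\to0$ and $R_n\to0$. Hence $q_n-u_n\to0$, and (10) gives $Gu_n\to0$.

It remains to treat (c) and (d), where we may assume $\tau>2$.

*Step 1. There are $a\in(0,1)$ and $b>0$ such that*
$$R_n\ge a\|q_n-u_n\|^2+b\|z_{n+1}-u_n\|^2,\qquad ab\ge(1-a)\tau^2 .\tag{11}$$

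Let $\beta>0$ and $\theta=1-(1+\beta)\sigma^2$. By Lemmas 2.2 and 2.3,
$$R_n\ge\|q_n-p_n\|^2+\theta\|p_n-u_n\|^2+\beta\|u_n-c_n\|^2+\eta^{-1}\|c_n-z_{n+1}\|^2 .$$
Recall that $\|v\|^2/s+\|v'\|^2/s'\ge\|v+v'\|^2/(s+s')$ for $s,s'>0$. If $\theta>0$, the first part of (11) therefore holds with $1/b=1/\beta+\eta$ and $a=\theta/(1+\theta)$. When $K=H$ we have $q_n=p_n$, and it holds with $a=\theta$.

In case (c), take $\beta=\tau/\sigma$. By (7),
$$\theta=1-\sigma^2-\sigma\tau\ge\sigma\tau+\eta\tau^2=\tau^2/b>0 .$$
Since $a/(1-a)=\theta$, this proves (11).

In case (d), put $\varrho=\sqrt{1+\eta\tau^2}$ and take $\beta=\tau/\varrho$. Then $1-a=\sigma^2(\varrho+\tau)/\varrho$ and $1+\tau^2/b=\varrho(\varrho+\tau)$. By (8),
$$(1-a)(1+\tau^2/b)=\sigma^2(\varrho+\tau)^2\le1 .$$
This gives $a=\theta>0$ and (11).

*Step 2. A Lyapunov function.* Put $\omega=\tau-1$, so that $\|W_n\|\le\omega$. Define
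$$r=\frac{a}{(1-a)\tau},\qquad\kappa=\frac1{1+\omega r},\qquad\kappa_1=1-\kappa,\qquad\kappa_2=\kappa-(1-a).$$
Then $(1-a)^{-1}-\kappa^{-1}=r$. Hence $\kappa_1,\kappa_2>0$, $\kappa_1+\kappa_2=a$, and
$$\frac{\kappa^2}{\kappa_1}+\kappa=\frac1{\omega r},\qquad\frac{\kappa^2}{\kappa_2}-\kappa=\frac1r .\tag{12}$$
Let
$$V_n(v)=\|v-z^*\|^2+\kappa E_n(v)=\kappa_1\|v-z^*\|^2+\kappa\|W_n(v-z^*)\|^2,$$
and put
$$X_n=W_nu_n-z_n,\qquad Y_n=W_nz_n-u_n,\qquad Z_n=z_{n+1}-u_n .$$
Insert (11) in (9), and apply Lemma 2.1(i) to the part $\kappa_1\big(E_n(z_n)-\|Y_n\|^2\big)$. We obtain
$$\|z_{n+1}-z^*\|^2\le V_n(z_n)+\kappa_1E_n(u_n)-\kappa_1\|X_n\|^2-\kappa_2\|Y_n\|^2-b\|Z_n\|^2 .\tag{13}$$
Since $(W_n^2-I)u_n=W_nX_n+Y_n$, we also have
$$E_n(z_{n+1})=E_n(u_n)+2\langle X_n,W_nZ_n\rangle+2\langle Y_n,Z_n\rangle+\|W_nZ_n\|^2-\|Z_n\|^2 .$$
Add $\kappa$ times this identity to (13), and complete the squares in $X_n$ and $Y_n$. By (12) and (11), the remaining terms in $Z_n$ are
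$$\frac{\|W_nZ_n\|^2}{\omega r}+\Big(\frac1r-b\Big)\|Z_n\|^2\le\Big(\frac\tau r-b\Big)\|Z_n\|^2\le0 .$$
Using (10), we conclude that
$$V_n(z_{n+1})\le V_n(z_n)-\varepsilon\|Gu_n\|^2-\kappa_1\Big\|X_n-\frac{\kappa}{\kappa_1}W_nZ_n\Big\|^2-\kappa_2\Big\|Y_n-\frac{\kappa}{\kappa_2}Z_n\Big\|^2 .\tag{14}$$

*Step 3. Passage to the limit.* For every $v\in H$,
$$|V_{n+1}(v)-V_n(v)|\le2\omega\|G\|^2|\gamma_{n+1}-\gamma_n|\,\|v-z^*\|^2,\qquad\|v-z^*\|^2\le V_n(v)/\kappa_1 .$$
Thus $V_{n+1}\le(1+\delta_n)V_n$ with $\delta_n\ge0$ and $\sum\delta_n<\infty$. By (14), $V_n(z_n)$ converges, and the three subtracted terms tend to zero.

In particular $Gu_n\to0$, so $W_nX_n+Y_n=(W_n^2-I)u_n\to0$. The other two limits now give
$$\Big(\frac\kappa{\kappa_1}W_n^2+\frac\kappa{\kappa_2}I\Big)Z_n\to0 .$$
The operator in brackets is at least $(\kappa/\kappa_2)I$, so $Z_n\to0$. Hence $Gz_n\to0$ and $E_n(z_n)\to0$. It follows that $\|z_n-z^*\|^2=V_n(z_n)-\kappa E_n(z_n)$ converges. Finally, (9) gives $R_n\to0$. $\square$

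**Theorem 4.2.** *Fix $k$, the weights $\alpha_i$, $\sigma\in(0,1)$ and $\tau>2$. For each statement below there is a finite-dimensional problem satisfying the standing assumptions, and a run of Algorithm 3.1 with $\gamma_n\|G\|^2\le\tau$, for which the statement holds.*

(i) *If (7) fails, the steps are constant and $\|z_n\|\to\infty$.*

(ii) *If (8) fails, then $K=H$, the steps are constant and $\|z_n\|\to\infty$.*

(iii) *With no further condition on the parameters, $f$ and $g$ are constant, $\gamma_n$ takes two values, and $\{z_n\}$ is periodic and nonconstant.*

**Proof.** Take $H_2=Q=\mathbb R$, $B=0$, $g=0$, $S_i=0$ and $y_1=0$. The second component of every iterate is then zero, and we omit it. Let $H_1=H_3=\mathbb R^3$, with coordinates $\xi_1,\xi_2,\xi_3$ and standard basis $e_1,e_2,e_3$. Let $\lambda_n=1$ and $L=\sigma$. All $T_i$ will equal one mapping from Lemma 2.5, and in each case $\Gamma=\{0\}$.

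*One expanding step.* Fix $t\in[2,\tau)$, $s,h\ge0$ and $\zeta\in\mathbb R$, and let $\delta>0$ be small. Let $u=e_2$ or $u=e_2+e_3$. Suppose we have points with
$$\begin{gathered}p=u+\delta e_1+O(\delta^2),\qquad q=u+(1+h)\delta e_1+O(\delta^2),\qquad c=u+s\delta e_1+O(\delta^2),\\ q-p\perp p,\qquad p-c\perp u .\end{gathered}\tag{15}$$
Put $\nu=1+h-(t-1)\zeta$, $J=\operatorname{diag}(-1,-1,1)$ and
$$U=\begin{pmatrix}t-1&\nu\delta&0\\ \nu\delta&1-\frac12\nu^2\delta^2-\delta^3&0\\0&0&1\end{pmatrix}.$$
The matrices $J$ and $U$ commute. For small $\delta$, the matrix $I-JU$ is positive semidefinite, and its norm tends to $t$ as $\delta\to0$. Let $A=(I-JU)^{1/2}$. Then $\|A\|^2\le\tau$, and $W_\gamma=JU$ for $\gamma=1$. Moreover,
$$\|Uu\|^2-\|u\|^2=-2\delta^3+O(\delta^4)<0,$$
so that
$$\mu(Ju)=\mu(u)>1 .\tag{16}$$

Let $z=U^{-1}q$. Then $z=u+\zeta\delta e_1+O(\delta^2)$, and $JU$ sends $Jz$ to $q$. The symmetry of $U$ gives
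$$\begin{aligned}\|q\|^2-\|z\|^2&=\|q-u\|^2-\|Uu-z\|^2+\|Uu\|^2-\|u\|^2\\&=\big[(1+h)^2-(1+h-t\zeta)^2\big]\delta^2+O(\delta^3).\end{aligned}$$
The orthogonality relations in (15) give
$$\|c\|^2=\|q\|^2-\|q-p\|^2-\|p-u\|^2+\|c-u\|^2 .$$
Consequently,
$$\|c\|^2-\|z\|^2=\big[2h+s^2-(1+h-t\zeta)^2\big]\delta^2+O(\delta^3).\tag{17}$$

*Proof of (i) and (ii).* Let $0<s<\sigma$ and $u=e_2+e_3$, and define
$$f(\xi)=\big(s\xi_1+(1-s)\delta\xi_2,\ -(1-s)\delta\xi_1,\ 0\big).$$
This linear mapping is monotone, has norm at most $s+\delta\le\sigma$, and commutes with $J$. With $\chi=1/(1+(1-s)\delta^2)$, put
$$p=(\chi\delta,\chi,1),\qquad c=p-fu,\qquad q=p+h\delta(1,0,-\chi\delta).$$
Then $u=p-fp$, and (15) holds.

In (i), let $C=\{\xi:|\xi_1|\le\chi\delta\xi_3\}$. In (ii), let $h=0$ and $C=\mathbb R^3$. In both cases $C$ is a $J$-invariant cone containing $u$ and $c$, and $P_Cq=p$. So an iteration started at $Jz$ with $\gamma=1$ passes through $p$, $u$ and $c$. By (17),
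$$\|c\|^2-\|z\|^2-\eta^{-1}\|c-z\|^2=\Theta\delta^2+O(\delta^3),$$
where
$$\Theta=2h+s^2-(1+h-t\zeta)^2-\eta^{-1}(\zeta-s)^2 .$$

For (i), choose $s<\sigma$ and $t\in(2,\tau)$ with $s^2+2st+\eta t^2>1$. Take $\zeta=s+\eta t$ and $h=t\zeta$. Then
$$\Theta=s^2+2st+\eta t^2-1>0 .$$

For (ii), choose $t\in(2,\tau)$ and then $s$ such that
$$\big(t+\sqrt{1+\eta t^2}\big)^{-1}<s<\min\{\sigma,1/t\}.$$
Take $\zeta=(s+\eta t)/(1+\eta t^2)$. Then
$$\Theta=s^2-\frac{(1-st)^2}{1+\eta t^2}>0 .$$

Fix a sufficiently small $\delta$. For some $\rho>1$, the pairs $(c,\rho z)$ and $(Jc,\rho Jz)$ satisfy (4). Lemma 2.5 provides $T$ with $Mc=\rho z$ and $M(Jc)=\rho Jz$. With $\gamma_n=1$, one iteration is a positively homogeneous mapping which sends $Jz$ to $\rho z$ and $z$ to $\rho Jz$. Starting at $Jz$, we get $\|z_n\|=\rho^{n-1}\|z\|$. Every predictor is a positive multiple of $u$ or $Ju$, so (5) follows from (16).

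*Proof of (iii).* Take $t=2$, $s=0$, $h=4$ and $\zeta=2$. Let $f\equiv2e_3$ and
$$C=\{\xi:\ \xi_3\ge0,\ \ \delta\xi_1\le\xi_3,\ \ \xi_1\le\delta\xi_2\}.$$
Put
$$u=c=e_2,\qquad p=(\delta,1,\delta^2),\qquad q=p+4\delta(1,-\delta,0)+\delta^2(\delta,0,-1).$$
Then (15) holds. The vector $q-p$ is a nonnegative combination of outer normals to constraints active at $p$, so $P_Cq=p$. Similarly,
$$p-2e_3-u=(\delta,0,-1)+(1-\delta^2)(0,0,-1)$$
shows that $P_C(p-2e_3)=u$. Thus an iteration started at $Jz$ with $\gamma=1$ has $u_n=c_n=u$. By (17),
$$\|u\|^2-\|z\|^2=7\delta^2+O(\delta^3)>0 .$$

Consider the planar sector $\Phi=C\cap\{\xi_3=0\}$. Every $\xi\in\Phi$ satisfies $P_C(\xi-2e_3)=\xi$. The third coordinate of $q$, and hence of $z$, is zero, and $Jz=(-2\delta,-1,0)+O(\delta^2)$. So both $u$ and $Jz$ lie in $\Phi$.

Fix a sufficiently small $\delta$. Join $u$ to $Jz$ inside $\Phi$ by an arc along which the polar angle and the squared norm are affine functions of the parameter. Let $c^0=u,c^1,\dots,c^N=Jz$ correspond to equally spaced parameter values. Then
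$$\|c^j\|^2-\|c^{j+1}\|^2=\frac{\|u\|^2-\|z\|^2}{N},\qquad\|c^j-c^{j+1}\|^2=O(N^{-2}).$$
Fix $N$ so large that every pair $(c^j,c^{j+1})$ satisfies (4).

For small $\gamma'>0$, put $x^j=W_{\gamma'}^{-1}c^j$ for $1\le j<N$, and put $x^N=Jz$. If $\gamma'$ is small enough, then $\gamma'\|A\|^2<1$ and the pairs $(c^j,x^{j+1})$ still satisfy (4). Lemma 2.5 gives $T$ with $Mc^j=x^{j+1}$ for $0\le j<N$.

The step $\gamma=1$ now sends $x^N$ to $x^1$. For $1\le j<N$, the step $\gamma'$ from $x^j$ has $p_n=u_n=c_n=c^j$ and ends at $x^{j+1}$. This is a nonconstant periodic orbit. Condition (5) follows from (16) and from $\gamma'<2/\|A\|^2\le\mu$. $\square$

The two theorems combine into the following characterization.

**Corollary 4.1.** *Fix $k$, the weights, $\sigma\in(0,1)$ and $\tau>0$. Consider all problems satisfying the standing assumptions, and all runs of Algorithm 3.1 with $\gamma_n\|G\|^2\le\tau$.*

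(i) *All these runs converge weakly to solutions if and only if $\tau\le2$.*

(ii) *All those with $\sum|\gamma_{n+1}-\gamma_n|<\infty$ do so if and only if $\tau\le2$ or (7) holds.*

(iii) *All those with $K=H$ and $\sum|\gamma_{n+1}-\gamma_n|<\infty$ do so if and only if $\tau\le2$ or (8) holds.*

Condition (7) admits any prescribed $\tau$ once $\sigma$ and $1-\alpha_0$ are small enough. Algorithm 3.2 needs neither such a relation nor bounded variation.

**Theorem 4.3.** *Under the standing assumptions, every sequence generated by Algorithm 3.2 converges weakly to a point of $\Gamma$, and strongly if $T_1$ and $S_1$ are hemicompact.*

*If $k,\sigma\in(0,1)$ and the factor $1-\sigma^2$ in (6) is replaced by any larger number, then for some $\alpha_0\in(k,1)$ there is a finite-dimensional problem, satisfying the standing assumptions, with an unbounded run.*

**Proof.** Put $\gamma_n'=\gamma_n/(1-\sigma^2)$ and
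$$\Delta_n=\|z_n-u_n\|^2+2\gamma_n'\langle Gz_n,Gu_n\rangle .$$
Apply Lemma 2.2 with $q=W_{\gamma_n}z_n$ and $v=P_Kz_n$, noting that $\|v-u_n\|\le\|z_n-u_n\|$. Together with Lemmas 2.1(i) and 2.3, this gives, for $z^*\in\Gamma$,
$$\|z_{n+1}-z^*\|^2\le\|z_n-z^*\|^2-(1-\sigma^2)\Delta_n-(\alpha_0-k)m_n^2 .\tag{18}$$

By (6), $\gamma_n'\ge\varepsilon$, and one of the three quotients is at least $\gamma_n'+\varepsilon$. Suppose that it is $\mu(v)$, where $(v,v')$ is $(z_n,u_n)$ or $(u_n,z_n)$. Then Lemma 2.1 yields
$$\Delta_n\ge\|v-v'-\gamma_n'G^*Gv\|^2+\varepsilon\|Gv\|^2 .$$
If it is $\ell_n$, then
$$\begin{aligned}\Delta_n&=\|z_n-u_n\|^2-\frac{\gamma_n'}2\|G(z_n-u_n)\|^2+\frac{\gamma_n'}2\|G(z_n+u_n)\|^2\\&\ge\frac{\varepsilon}{\gamma_n'+\varepsilon}\|z_n-u_n\|^2+\frac\varepsilon2\|G(z_n+u_n)\|^2 .\end{aligned}$$
Since $\{\gamma_n'\}$ is bounded, there is $\varepsilon'>0$ such that in every case
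$$\Delta_n\ge\varepsilon'\big(\|z_n-u_n\|^2+\|Gz_n\|^2\big).$$
By (18), $\|z_n-z^*\|$ converges, and $z_n-u_n$, $Gz_n$ and $m_n$ tend to zero. Hence $Gu_n\to0$ and $c_n-u_n\to0$. Also,
$$\|u_n-P_K(u_n-\lambda_nFu_n)\|\le(1+\sigma)\|z_n-u_n\|+\gamma_n\|G^*Gz_n\|\to0 .$$
Lemma 2.4 proves the first assertion.

Now replace the factor by $\theta>1-\sigma^2$. Choose $s\in(0,\sigma)$ and $\gamma$ with $2(1-s^2)<\gamma<2\theta$. Make the second component trivial as in Theorem 4.2. Take $H_1=C=\mathbb R^2$, $H_3=\mathbb R$, $\lambda_n=1$ and
$$A\xi=\frac{\xi_1-\delta\xi_2}{\sqrt{1+\delta^2}},\qquad f(\xi)=(s\xi_1+\nu\delta\xi_2,\ -\nu\delta\xi_1),\qquad\nu=2-\gamma-2s .$$
For small $\delta$, the mapping $f$ is monotone and $\sigma$-Lipschitz. Since $\mu\ge2$, the constant step $\gamma$ satisfies the modified rule.

As $\delta\to0$, the matrix $W_\gamma-f$ tends to $\operatorname{diag}(1-\gamma-s,1)$, which is invertible because $\gamma>1-s$. With $u=e_2$, put
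$$z=(W_\gamma-f)^{-1}u=u+2\delta e_1+O(\delta^2).$$
An iteration from $z$ passes through $u$ and $c=W_\gamma z-fu=u+f(z-u)$. Since $fu\perp u$, Lemma 2.1(i) gives
$$\|c\|^2-\|z\|^2=-\|z-u\|^2-2\gamma(Az)(Au)+\|c-u\|^2=(2\gamma-4+4s^2)\delta^2+O(\delta^3)>0 .$$
Fix a small $\delta$ and then $\rho>1$ with $\rho\|z\|<\|c\|$. For $\alpha_0$ close to $k$, the number $\eta$ is so large that $(c,\rho z)$ satisfies (4). Lemma 2.5 then gives a run with $z_n=\rho^{n-1}z$. $\square$

Taking $f=g=0$ and $\sigma=0$ enlarges the rule of [13] for split equality fixed point problems.

**Corollary 4.2.** *Under the standing assumptions with $f=g=0$, let $c_n=P_K(z_n-\gamma_nG^*Gz_n)$, and let $z_{n+1}$ be given by (3). If $\{\gamma_n\}$ is bounded and, for some $\varepsilon>0$,*
$$\varepsilon\le\gamma_n\le\max\{\mu(z_n),\mu(c_n)\}-\varepsilon,$$
*then $\{z_n\}$ converges weakly to a point of $\Gamma$.*

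**Remark 4.1.** The sharpness results use specially chosen demicontractive mappings. We do not claim that the same regions are exact for a smaller class, such as nonexpansive mappings. We have also not determined the exact region for $K=H$ with arbitrary step sequences.

## 5. Numerical Examples

Both examples can be checked by hand. The first shows that look-ahead in Algorithm 3.1 can fail without any constraints or fixed point mappings.

**Example 5.1.** Let $H_1=H_2=H_3=C=Q=\mathbb R^2$, $T_i=S_i=I$, and
$$A=B=\operatorname{diag}(6,\sqrt{17}),\qquad f(\xi)=g(\xi)=(\xi_1+\xi_2,\,-\xi_1).$$
The mapping $f$ is monotone, with Lipschitz constant $L=(1+\sqrt5)/2$, and $\Gamma=\{0\}$. Take $\lambda_n=1/2<1/L$, $\gamma_n=1/18$, $x_1=(4,9)$ and $y_1=-x_1$. The second component of each point is the negative of the first, and the first components are as follows.

| $n$ | $z_n$ | $p_n$ | $u_n$ | $z_{n+1}$ |
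|---|---|---|---|---|
| odd | $(4,9)$ | $(-12,-8)$ | $(-2,-14)$ | $(-4,-9)$ |
| even | $(-4,-9)$ | $(12,8)$ | $(2,14)$ | $(4,9)$ |

For every $n$,
$$\mu(z_n)=\frac{217}{4905}<\frac1{18}<\frac{869}{15457}=\mu(u_n).$$
The usual rule rejects this step, while (5) accepts it and the iterates cycle. Hence [5, Theorem 4.1] does not hold with the step rule as printed.

The second example shows what look-ahead can gain when it is valid.

**Example 5.2.** Let $f=g=0$, $T_i=S_i=I$ and $0<\delta<1$, and put
$$C=[0,\infty)^2,\qquad Q=(-\infty,0],\qquad A=\delta\operatorname{diag}(1,1/\sqrt2),\qquad By=(y,0).$$
Then $\Gamma=\{0\}$. Start from $x_1=(1,1)$ and $y_1=0$. We have $y_n=0$ for all $n$, and a step $\gamma$ sends $x=(\xi_1,\xi_2)$ to
$$\big((1-\gamma\delta^2)_+\,\xi_1,\ (1-\gamma\delta^2/2)_+\,\xi_2\big).$$
As long as $\xi_1\ge1/2$, we have $\mu(z_n)\le2+\xi_2^2/\xi_1^2\le6$. Every run obeying the usual rule therefore needs at least $1/(12\delta^2)$ iterations to come within distance $1/2$ of the solution.

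In contrast, the constant step $\gamma=\delta^{-2}$ gives $x_{n+1}=(0,2^{-n})$ and $\mu(u_n)=4\delta^{-2}$. It satisfies (5), and its rate of convergence does not depend on $\delta$.

Look-ahead can also accept a step that both other tests in (6) reject. Keep $C$ and the starting point, and take $A=\operatorname{diag}(1,\delta)$, $B=0$ and $\gamma_1=1/(2\delta^2)$ with $\delta$ small. Then $\mu(u_1)=2\delta^{-2}$, whereas $\mu(z_1)\le4$ and $\ell_1\le5/2$.
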